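# A three-halves law for mixed scale Gaussian graphs with a sparse, well-conditioned fine scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fine a measurement scale can be supported by $n$ independent observations from a mixed scale Gaussian graphical model. The finest scale has $p$ nodes, an unknown graph with at most $s$ edges, and a concentration block with eigenvalues between known positive constants. The coarser scales have between 1 and $n/4$ nodes in total, and their edges are unrestricted. A polynomial time procedure estimates any given entry or block average of the joint concentration matrix with normalized error $n^{-1/2}+p^{1/2}n^{-1}+sn^{-3/2}$, up to logarithmic factors, even when nodes have more than $n$ neighbors. Truncated at one, this rate is minimax up to logarithmic factors when $s=O(p)$. For $p=n^a$ and $s=n^b$, apart from boundary cases, uniformly consistent estimation is possible exactly when $a<1$, or when $a<2$ and $b<3/2$.

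*Keywords:* Mixed scale data; Coarseness scale; Hub nodes; Mahalanobis distance; Minimax rate.

## 1 Introduction

A brain network is computed from a few hundred fMRI scans, while its regions can be split almost indefinitely. Pircalabelu *and others* (2016) place large regions and their subregions in one Gaussian graphical model, with edges within and between scales. They leave open at which scale the analysis should be done. We address the statistical limit on that choice: how far can regions be split before the edges of the joint model can no longer be estimated?

Two difficulties arise. The number of parameters exceeds the sample size $n$, and a coarse region becomes a hub, since it may be linked to all its subregions. Frobenius norm bounds, such as theirs and those of Rothman *and others* (2008) and Lam and Fan (2009), need fewer than $n$ edges in total. The entrywise theory of Ren *and others* (2015) and Janková and van de Geer (2017) needs degrees below $n$.

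We show that the limit is $n^{3/2}$ edges. Suppose that the observations are independent and Gaussian, that the finest scale has $p$ nodes, at most $s$ edges and a well-conditioned concentration block, and that there are between 1 and $n/4$ coarser nodes. Up to logarithms, the error

$$\frac1{\sqrt n}+\frac{\sqrt p}{n}+\frac{s}{n^{3/2}}$$

is attainable without knowing the graph and without conditions on degrees or edge strengths. When $s=O(p)$ and this expression is below one, it cannot be improved except for logarithms. For denser graphs, consistency fails once $p\ge n^{1+\gamma}$ and $s\ge n^{3/2+\gamma}$ for some $\gamma>0$. So, with $s$ proportional to $p$, splitting costs nothing in rate until $p$ is about $n$, and estimation breaks down when $p$ is about $n^{3/2}$.

The closest earlier work concerns dense quadratic functionals. For the explained variance in regression, the first two terms of the rate are known when the covariance is given (Dicker, 2014; Verzelen and Gassiat, 2018). When it is unknown and unstructured, Verzelen and Gassiat (2018) prove inconsistency for $p\ge n^{1+\gamma}$, Kong and Valiant (2018) reach any fixed accuracy with $n=o(p)$, and Hong *and others* (2026) obtain consistency for $p$ proportional to $n$. Fan *and others* (2019) leave the dense regime $n\lesssim p\lesssim n^2$ of the Mahalanobis distance open, with partial results for a known block structure. Bradic *and others* (2022) test a coefficient of a dense regression when the corresponding row of the design's concentration matrix is sparse. For graphs on aggregated nodes, see Eisenach *and others* (2018) and Wilms and Bien (2022). To our knowledge, neither the upper nor the lower bound involving $s/n^{3/2}$ has appeared before.

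## 2 Notation

We observe $n$ independent copies of $X=(X^{(1)\top},\dots,X^{(K)\top})^\top\sim N(0,\Theta^{-1})$, where the superscript indicates the scale. Let $Y=X^{(K)}\in\mathbb R^p$ be the finest scale and let $Z\in\mathbb R^H$ collect the others. Write $\Omega=\Theta^{KK}$ for the block belonging to $Y$, and $\Gamma=\Omega^{-1}$. Then $Y=BZ+\xi$ for some matrix $B$, where $\xi\sim N(0,\Gamma)$ is independent of $Z\sim N(0,\Sigma_Z)$. We assume that

(a) the eigenvalues of $\Omega$ lie in $[1/L,L]$, for a known constant $L>1$;

(b) $\Omega_{ij}\ne0$ for at most $s$ pairs $i<j$.

The matrices $B$ and $\Sigma_Z\succ0$ are arbitrary, so $\Theta$ itself may be badly conditioned.

The targets are the forms $x^\top\Theta y$ for given $x,y$. Coordinate vectors give the within and between scale edges. Normalized indicators of regions give block averages, as in the Reduce operator of Pircalabelu *and others* (2016). Put $\|x\|_\Theta^2=x^\top\Theta x$. The minimax error $R_n$ is the infimum of those $\rho$ for which every pair $x,y$ has an estimator $\hat Q$ with

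$$P\big(|\hat Q-x^\top\Theta y|\le\rho\|x\|_\Theta\|y\|_\Theta\big)\ge3/4\tag{1}$$

for all $\Theta$ satisfying (a) and (b). The estimator $0$ shows that $R_n\le1$.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry is $\|\cdot\|_\infty$, the sum of absolute entries is $\|\cdot\|_1$, and $A^-$ is the off-diagonal part of $A$. Let $\ell=\log(np)$. Positive constants $c,C$ depend only on $L$, and in Section 6.3 also on $\gamma$. Symbols introduced in a proof are local to it.

## 3 Estimation method

For $x=(x_Z^\top,x_Y^\top)^\top$, factorizing the density gives

$$x^\top\Theta x=\zeta+\mu^\top\Omega\mu,\qquad \zeta=x_Z^\top\Sigma_Z^{-1}x_Z,\quad \mu=x_Y-Bx_Z.$$

The difficult term is the second, because $\mu$ is unknown and dense. For any vector $u$, with residual $r=\Gamma u-\mu$,

$$\mu^\top\Omega\mu=2u^\top\mu-u^\top\Gamma u+r^\top\Omega r.\tag{2}$$

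We replace $\Omega$ on the right by a graphical lasso estimate $\hat\Omega$ and estimate the resulting expression without bias. This is a second order correction in the sense of Robins *and others* (2008). It leaves the bias $r^\top(\hat\Omega-\Omega)r$.

When $s\gg n$, neither $\|r\|$ nor $\|\hat\Omega-\Omega\|$ need be small. However, $u$ can be chosen so that every coordinate of the population residual $r$ is of order $n^{-1/2}$, up to a logarithm, with no sparsity assumption on $\Omega\mu$. The off-diagonal $\ell_1$ error of the graphical lasso is about $sn^{-1/2}$. Multiplying it by $\|r\|_\infty^2$ gives the term $sn^{-3/2}$.

## 4 Algorithm for the corrected mixed scale estimator

Steps 1–6 estimate $x^\top\Theta x$ for $x\neq0$ and $H\le n/2$. Let $\mathbf Z$ be the $n\times H$ matrix of coarse data. The two operators are defined in Section 5.

Step 1: Regress $Y$ on $Z$ by least squares. Put $\hat\mu=x_Y-\hat Bx_Z$, $\tau^2=x_Z^\top(\mathbf Z^\top\mathbf Z)^{-1}x_Z$ and $\hat\zeta=(n-H+1)\tau^2$. Project the fine data on an orthonormal basis of the orthogonal complement of the columns of $\mathbf Z$. This gives $n-H$ residual vectors in $\mathbb R^p$.

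Step 2: Let $N=\lfloor n/20\rfloor$ and $\sigma^2=5N\tau^2$. 'Replicate' $\hat\mu$ into $M_1,\dots,M_{5N}$ and pair each $M_t$ with an unused residual vector $\xi_t$. Form five batches of $N$ pairs. In batch $k$, let $\bar M_k$ and $S_k$ be the averages of $M_t$ and $\xi_t\xi_t^\top$.

Step 3: Put $w^2=\sigma^2+|\bar M_1^\top\bar M_2|$. Divide the $M_t$ of batches 3–5, and their averages, by $w$.

Step 4: With $\hat D=\operatorname{diag}(S_1)^{1/2}$, $\hat\Pi=\hat D^{-1}S_1\hat D^{-1}$ and $\lambda=C(\ell/n)^{1/2}$, compute

$$\hat\Psi=\underset{L^{-2}I\preceq\Psi\preceq L^2I}{\arg\min}\big\{\operatorname{tr}(\hat\Pi\Psi)-\log\det\Psi+\lambda\|\Psi^-\|_1\big\},\qquad\hat\Omega=\hat D^{-1}\hat\Psi\hat D^{-1}.$$

Step 5: 'Flatten' batch 3 to obtain $u$.

Step 6: Return

$$\hat Q(x)=\hat\zeta+w^2\big\{2u^\top\bar M_4-u^\top S_4u+(S_4u-\bar M_4)^\top\hat\Omega(S_5u-\bar M_5)\big\}.$$

Step 7: For $x^\top\Theta y$, compute $q_x=\hat Q(x)$ and $q_y=\hat Q(y)$ on half of the sample, with $\hat Q(0)=0$. Return $0$ unless both are positive. Otherwise put $z_\pm=q_x^{-1/2}x\pm q_y^{-1/2}y$ and return $(q_xq_y)^{1/2}\{\hat Q(z_+)-\hat Q(z_-)\}/4$, computed on the other half.

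Step 4 is a convex program over well-conditioned matrices and the other steps are explicit, so the procedure takes polynomial time. It does not use $s$.

## 5 The Replicate and Flatten operators

Given $\mathbf Z$, the residual vectors are independent $N(0,\Gamma)$ and independent of $\hat\mu\sim N(\mu,\tau^2\Gamma)$.

**Definition 1.** *From residual vectors $\xi'_1,\dots,\xi'_{5N}$ with average $\bar\xi'$, the Replicate operator forms $M_t=\hat\mu+\sigma(\xi'_t-\bar\xi')$.*

For $t\ne t'$ the conditional covariance of $M_t$ and $M_{t'}$ is $\{\tau^2-\sigma^2/(5N)\}\Gamma=0$. Hence the $M_t$ are conditionally independent $N(\mu,\sigma^2\Gamma)$.

**Definition 2.** *Let $\eta=c_0N^{-1/2}$, $\Phi(v)=p^{-1}\sum_j\cosh(\eta v_j)$ and $v_0=0$. For a batch $(M_t,\xi_t)_{t\le N}$, put*

$$u_t=-\nabla\Phi(v_{t-1}),\qquad g_t=\xi_t\xi_t^\top u_t-M_t,\qquad v_t=v_{t-1}+g_t.$$

*The Flatten operator returns $u=N^{-1}\sum_tu_t$.*

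The recursion is an unnormalized form of the exponentiated gradient method of Kivinen and Warmuth (1997). Making a residual nearly uncorrelated with every feature is known as multiaccuracy (Hébert-Johnson *and others*, 2018), and Gupta *and others* (2022) use a similar potential for a related purpose.

**Lemma 1.** *Let $M_t\sim N(\mu,\sigma^2\Gamma)$ and $\xi_t\sim N(0,\Gamma)$ all be independent. Assume (a), $\sigma\le1$ and $\|\mu\|^2\le2$. For a sufficiently small constant $c_0=c_0(L)$, with probability at least $0.99$,*

$$\|u\|\le C,\qquad\|\Gamma u-\mu\|_\infty\le CN^{-1/2}\log(2Np).$$

*Proof.* Let $V_t=\Phi(v_t)+(4L)^{-1}\sum_{i\le t}\|u_i\|^2$. Stop at the first $t$ with $V_t>\kappa N$, where the constant $\kappa$ is chosen below. Up to and including that time,

$$\eta\|u_t\|\le\eta\|u_t\|_1\le\eta^2\Phi(v_{t-1})\le\kappa c_0^2.$$

Let $E_t$ be expectation given the first $t-1$ pairs. Then $E_tg_t=\Gamma u_t-\mu$. Each coordinate $g_{tj}$ is a product of two normal variables minus a third, so it has conditional subexponential norm at most $C(1+\|u_t\|)$. If $c_0+\kappa c_0^2$ is small, it follows that

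$$E_t\big(g_{tj}^2e^{\eta|g_{tj}|}\big)\le C(1+\|u_t\|^2),\qquad E_te^{\pm\eta(g_{tj}-E_tg_{tj})}\le e^{C\eta^2(1+\|u_t\|^2)}.\tag{3}$$

Since $\cosh(z+h)\le\cosh z+h\sinh z+h^2e^{|h|}\cosh z$,

$$E_t\Phi(v_t)\le\Phi(v_{t-1})-u_t^\top(\Gamma u_t-\mu)+C\kappa c_0^2(1+\|u_t\|^2).$$

Also $u_t^\top(\Gamma u_t-\mu)\ge\frac12u_t^\top\Gamma u_t-\frac12\mu^\top\Omega\mu\ge\|u_t\|^2/(2L)-L$. Take $\kappa=200(L+2)$, and then $c_0$ so small that $C\kappa c_0^2\le1/(4L)$. We obtain $E_tV_t\le V_{t-1}+L+1$. By optional stopping and Markov's inequality, the process stops by time $N$ with probability at most $0.005$. If it does not stop, then $\|u\|^2\le N^{-1}\sum_t\|u_t\|^2\le4L\kappa$ and $\eta\|v_N\|_\infty\le\log(2p\kappa N)$.

By (3), the $2p$ stopped processes

$$\exp\Big\{\pm\eta\sum_{i\le t}(g_{ij}-E_ig_{ij})-C\eta^2\sum_{i\le t}(1+\|u_i\|^2)\Big\}$$

are supermartingales. With probability at least $0.995$ they all end below $400p$. On both events, $\eta\|\sum_t(g_t-E_tg_t)\|_\infty\le\log(400p)+C$. Finally, $N(\Gamma u-\mu)=v_N-\sum_t(g_t-E_tg_t)$. □

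## 6 Theoretical properties

Define

$$\rho_n=\Big(\frac\ell n\Big)^{1/2}+\frac{\sqrt p}n+\frac{s\,\ell^{5/2}}{n^{3/2}}.$$

**Proposition 1.** *Assume (a), (b), $0\le H\le n/4$ and $\rho_n\le c$. The estimator of Section 4 satisfies (1) with $\rho=C\rho_n$. Consequently $R_n\le C\min(1,\rho_n)$ whenever $H\le n/4$.*

**Proposition 2.** *If $H\ge1$ and $n\ge n_0(L)$, then*

$$R_n\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt p}n+\frac{\min(s,p)}{n^{3/2}\ell^2}\Big\}.$$

**Proposition 3.** *Let $\gamma>0$. If $H\ge1$, $p\ge n^{1+\gamma}$, $s\ge n^{3/2+\gamma}$ and $n\ge n_0(\gamma,L)$, then $R_n\ge c(\gamma,L)>0$.*

**Corollary 1.** *Let $1\le H\le n/4$, $p=\lfloor n^a\rfloor$ and $s=\lfloor n^b\rfloor$ with $a,b\geq0$. Then $R_n\to0$ if $a<1$, or if $a<2$ and $b<3/2$. In contrast, $\liminf R_n>0$ if $a\ge2$, or if $a>1$ and $b>3/2$.*

For $a<1$, treat all nodes as coarse and use $\hat\zeta$ alone, as analyzed at the start of Section 6.1. The other cases follow from the propositions.

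Proposition 1 also selects edges. Take entrywise medians over $t=\lceil8\log\{(H+p)^2/\delta\}\rceil$ disjoint subsamples of size $n'=\lfloor n/t\rfloor$, and suppose that $H\le n'/4$ and $\rho_{n'}\le c$. By Hoeffding's inequality, with probability $1-\delta$ all partial correlations are estimated within $C\rho_{n'}$. Thresholding at this level selects no false edge, and it finds every edge whose partial correlation exceeds $2C\rho_{n'}$ in absolute value.

The lower bounds use a single coarse node and the target $\Theta_{11}$, and all eigenvalues of $\Theta$ lie in $[1/L,L]$. They therefore persist when coarse nodes may only be linked to their own subregions. They also apply to ordinary well-conditioned models with $p$ nodes and at most $2p$ edges. For that class, the minimax error of the worst entry is thus $\min(1,n^{-1/2}+pn^{-3/2})$ up to logarithms.

### 6.1 Proof of Proposition 1

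We first show that $|\hat Q(x)-x^\top\Theta x|\le C\rho_n\|x\|_\Theta^2$ with probability at least $0.95$. Each of the five statements below holds with conditional probability at least $0.99$, since $\rho_n\le c$.

*The coarse term.* If $x_Z\ne0$, then $\zeta/\tau^2\sim\chi^2_{n-H+1}$ (Muirhead, 1982, Theorem 3.2.12). Hence $|\hat\zeta-\zeta|\le C\zeta n^{-1/2}$ and $\sigma^2\le\zeta$. Both are trivial if $x_Z=0$. From now on, condition on $\mathbf Z$.

*The normalization.* The statistic $\bar M_1^\top\bar M_2$ has mean $\|\mu\|^2$ and variance at most $C(\sigma^2\|\mu\|^2/n+\sigma^4p/n^2)$. So $w^2$ is within a factor 2 of $\sigma^2+\|\mu\|^2$, and $w^2\le2L\|x\|_\Theta^2$. Condition on $w$, and rename $\mu/w$ and $\sigma/w$ as $\mu$ and $\sigma$. Then $\sigma\le1$ and $\|\mu\|^2\le2$. It remains to show that the expression in braces in Step 6 is within $C\rho_n$ of $\mu^\top\Omega\mu$.

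*The graphical lasso.* We follow Rothman *and others* (2008). Let $D=\operatorname{diag}(\Gamma)^{1/2}$, $\Pi=D^{-1}\Gamma D^{-1}$ and $\Delta=\hat\Psi-\Pi^{-1}$. Bernstein's inequality gives $\|\hat\Pi-\Pi\|_\infty\le\lambda/2$ and $\|\hat D-D\|\le\lambda$. The matrix $\Pi^{-1}$ is feasible, $\hat\Pi-\Pi$ has zero diagonal, and $-\log\det$ is $L^{-4}$-strongly convex on the feasible set. Let $\Delta_1$ and $\Delta_0$ be the parts of $\Delta^-$ on and off the support of $\Omega$. Comparing objective values gives

$$\frac{\|\Delta\|_F^2}{2L^4}+\frac\lambda2\|\Delta_0\|_1\le\frac{3\lambda}2\|\Delta_1\|_1\le\frac{3\lambda}2\sqrt{2s}\,\|\Delta\|_F.$$

Therefore $\|\Delta\|_F\le C\lambda\sqrt s$ and $\|\Delta^-\|_1\le C\lambda s$. Moreover, $\|\hat\Omega\|\le C$ and $\|\hat\Omega-\Omega-\hat D^{-1}\Delta\hat D^{-1}\|\le C\lambda$.

*The bias.* By Lemma 1, $\|u\|\le C$, $\|r\|\le C$ and $\|r\|_\infty\le C\ell n^{-1/2}$. By (2), the bias given batches 1–3 is $r^\top(\hat\Omega-\Omega)r$. Treating the diagonal of $\Delta$ separately,

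$$|r^\top(\hat\Omega-\Omega)r|\le C\big(\lambda+\|r\|_\infty^2\|\Delta^-\|_1+\|r\|_\infty\|r\|\,\|\Delta\|_F\big)\le C\lambda\Big(1+\frac{s\ell^2}n\Big)\le C\rho_n.$$

*The variance.* Given batches 1–3, the vectors $S_ku-\bar M_k$, $k=4,5$, are independent with mean $r$ and covariance

$$N^{-1}\{(u^\top\Gamma u+\sigma^2)\Gamma+\Gamma uu^\top\Gamma\}\preceq(C/n)I.$$

Their product through $\hat\Omega$ therefore has variance at most $C(1/n+p/n^2)$. The other two terms have variance at most $C/n$. Chebyshev's inequality completes the bound for $\hat Q(x)$.

In Step 7, all four estimates are accurate with probability at least $0.8$. Then $q_x$ and $q_y$ are within a factor 2 of their targets, so $\|z_\pm\|_\Theta^2\le8$, and polarization gives (1). □

### 6.2 Proof of Proposition 2

Suppose that two priors on matrices with eigenvalues in $[1/L,L]$ satisfy (b) and give sample laws at total variation distance below $1/2$. If their values of $\Theta_{11}$ are separated by $\delta$, then $R_n\ge\delta/(2L)$. We construct such priors for each of the three terms. Unused nodes are independent standard normal, and $\varepsilon$ is a small constant.

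For the first term, take independent nodes and $\Theta_{11}\in\{1,1+\varepsilon n^{-1/2}\}$.

For the other two, let $Z\sim N(0,1)$ and $Y=\beta Z+\xi$, so that $\Theta_{11}=1+\beta^\top\Omega\beta$. The second term is the usual dense detection bound (Ingster *and others*, 2010). Let $\Omega=I$, and compare $\beta=0$ with a vector of independent signs scaled to $\|\beta\|^2=\varepsilon^2\min(1,\sqrt p/n)$. With $\beta'$ an independent copy, the likelihood ratio has second moment

$$E(1-2\beta^\top\beta')^{-n/2}\le Ee^{2n|\beta^\top\beta'|}\le1+C\varepsilon^2,$$

because $n\beta^\top\beta'$ is sub-Gaussian with parameter at most $\varepsilon^2$.

For the third term we may now assume that $p\le n^2$. We hide a random graph with weak edges among the neighbors of the coarse node. The following bound controls the overlap of two such graphs.

**Lemma 2.** *Let $P$ be a nonnegative symmetric $p'\times p'$ matrix supported on $T\times T$, with $|T|=D\le p'/2$ and row sums at most $r$. Let $P'$ be a nonnegative symmetric $D\times D$ matrix with entries at most $1/(8r)$ and row sums at most $r'$. For a uniform random injection $\pi$ of $\{1,\dots,D\}$ into $\{1,\dots,p'\}$,*

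$$E\exp\Big(\sum_{i<j}P_{\pi(i)\pi(j)}P'_{ij}\Big)\le\exp(16rr'D^2/p'^2).$$

*Proof.* We may assume that $r'\le D/(8r)$. Reveal $\pi(1),\pi(2),\dots$ in turn. The increment $U_j=\sum_{i<j}P_{\pi(i)\pi(j)}P'_{ij}$ is at most $1/8$, and its conditional mean is at most

$$m_j=\frac{2r}{p'}\sum_{i<j}1\{\pi(i)\in T\}P'_{ij}.$$

Hence $E\exp\sum_j(2U_j-4m_j)\le1$. By Cauchy–Schwarz, $E\exp\sum_jU_j\le(Ee^{\theta h})^{1/2}$, where $\theta=8rr'/p'\le1/2$ and $h$ counts the $i$ with $\pi(i)\in T$. Each step lands in $T$ with conditional probability at most $2D/p'$, so $Ee^{\theta h}\le\exp(4\theta D^2/p')$. □

*The hidden graph.* Put

$$D=\lceil n\log n\rceil,\qquad d=\min\Big\{\frac{\min(s,p)}{4D},\sqrt D\Big\},\qquad\eta=\frac{\varepsilon}{\sqrt D}.$$

If $d<100\log n$, the third term is dominated by the first, so assume otherwise. Let $A$ be the adjacency matrix of a random graph on $D$ nodes with edge probability $d/D$. Condition it on having all degrees in $[d/2,2d]$ and at most $\log n$ common neighbors for each pair. This event has probability $1-o(1)$ by Chernoff's bound, since $d^2/D\le1$. The graph has at most $Dd\le s$ edges, and $d\eta\le\varepsilon$.

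Let $I+\Xi$ be the correlation matrix of $G=(I-\eta A)^{-1}$. Its inverse has graph $A$. The matrix $G$ is nonnegative with row sums at most $1+4d\eta\le2$. With $J$ the matrix of ones, $A^2\le(\log n)J+2dI$ entrywise. Inserting this in $G=I+\eta A+\eta^2A^2G$ gives

$$G\le(1-2d\eta^2)^{-1}\{I+\eta A+2\eta^2(\log n)J\}.$$

For large $n$ this has the following consequences.

(i) $1\le G_{ii}\le1+Cd\eta^2$, $0\le\Xi_{ij}\le3\eta$ and $(\Xi^2)_{ii}\le12d\eta^2$.

(ii) The matrices $\Xi$, $\Xi^2$ and the entrywise positive part $F=(\Xi-2\eta A)_+$ have row sums at most $4d\eta$.

(iii) The off-diagonal entries of $F$ and $\Xi^2$ are at most $C\eta^2\log n$. For $\Xi^2$, use $\Xi^2\le4\eta^2A^2+\Xi F+F\Xi$.

Under both priors, draw a uniform injection of the $D$ nodes into the fine scale, with image $T$, and set $\beta=\eta1_T$. Under the first prior $\Gamma=I$. Under the second, $\Gamma=I+\Xi$ with $\Xi$ placed on $T$. In both cases $\|\Theta-I\|\le C\varepsilon$. The first prior has $\beta^\top\Omega\beta=\varepsilon^2$, whereas the second has

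$$\beta^\top\Omega\beta=\eta^2\Big\{\sum_iG_{ii}-\eta\sum_{i,j}A_{ij}(G_{ii}G_{jj})^{1/2}\Big\}\le\varepsilon^2(1-d\eta/4).$$

The separation is at least $c\min\{1,\min(s,p)D^{-3/2}\}$, which suffices. It remains to show that the sample laws are close.

*Removing the coarse node.* We use a mixture device related to the rejection kernels of Brennan *and others* (2018). Condition on $\mathbf Z\in\mathbb R^n$, where $\|\mathbf Z\|^2\le2n$ with probability $1-o(1)$. Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,I_n)$ and $N(\eta\mathbf Z,I_n)$. Since $\eta^2\|\mathbf Z\|^2\le2\varepsilon^2/\log n$, the set $\{\varphi_1>2\varphi_0\}$ has $\varphi_1$-probability at most $n^{-3}$. Let $\psi$ be the density proportional to $(2\varphi_0-\varphi_1)_+$. Then $(\varphi_1+\psi)/2$ is within $n^{-3}$ of $\varphi_0$ in total variation.

The data columns of nodes outside $T$ are independent with density $\varphi_0$. Replacing them by this mixture costs at most $pn^{-3}=o(1)$. Now reveal the set $\mathcal U$ consisting of $T$ and all nodes drawn from $\varphi_1$. Its law is the same under both priors, and $p'=|\mathcal U|\ge p/4$ with probability $1-o(1)$. Given $\mathcal U$, the injection is uniform into $\mathcal U$, and the columns outside $\mathcal U$ are independent with density $\psi$.

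Subtract $\eta\mathbf Z$ from the columns in $\mathcal U$. We are left with comparing $N(0,I_{p'})^{\otimes n}$ and the mixture of $N(0,I_{p'}+\Xi)^{\otimes n}$.

*The second moment.* The likelihood ratio of this comparison has second moment $E\det(I-\Xi\Xi')^{-n/2}$, where $(\Xi',A',F',T')$ is an independent copy. The determinant is unchanged if both matrices are restricted to $T\cap T'$. For the product $M$ of these restrictions, $-\log\det(I-M)\le\operatorname{tr}M+\|M\|_F^2$, because $\|M\|\le1/2$. By (i) and nonnegativity,

$$\|M\|_F^2\le\sum_{i\ne j}(\Xi^2)_{ij}(\Xi'^2)_{ij}+36d\eta^3\sum_{i,j\in T'}\Xi_{ij}.$$

Put $P=(\Xi+\Xi^2)^-$, which has entries at most $4\eta$ and row sums at most $r=8d\eta$. Then

$$-\frac n2\log\det(I-\Xi\Xi')\le n\sum_{\substack{i<j\\ i,j\in T'}}P_{ij}\big\{2\eta A'_{ij}+F'_{ij}+(\Xi'^2)_{ij}+36d\eta^3\big\}.$$

Fix $\Xi$ and separate the term in $A'$ from the others by Cauchy–Schwarz. In that factor, dropping the conditioning of $A'$ costs $1+o(1)$. Since $4n\eta P_{ij}\le1$, averaging over the independent edges replaces $4n\eta A'_{ij}$ by at most $8n\eta d/D$.

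Both factors are now of the form in Lemma 2, with off-diagonal entries

$$P'_{ij}=8n\eta d/D\qquad\text{or}\qquad P'_{ij}=2n\{F'_{ij}+(\Xi'^2)_{ij}+36d\eta^3\}.$$

By (ii) and (iii), these entries are at most $C\varepsilon$ and the row sums are at most $Cnd\eta$. The lemma applies for small $\varepsilon$. As $Dd\le p$, the second moment is at most

$$\{1+o(1)\}\exp(Cn\eta^2d^2D^2/p^2)\le\{1+o(1)\}\exp(C/\log n)\to1.$$

The total variation distance therefore tends to zero. □

### 6.3 Proof of Proposition 3

We first build two dense models that cannot be distinguished, and then make them sparse while barely changing the law of the data. Inconsistency for dense models is due to Verzelen and Gassiat (2018). We need a version that tolerates an added perturbation, so we give a separate proof.

Assume $\gamma\le1$ without loss of generality. Use $p_0=\lceil n^{1+\gamma/3}\rceil$ fine nodes, and put $m=\lfloor3/\gamma\rfloor+1$ and $\eta=n^{-1/2-\gamma/3}$. Let $\alpha>0$ be a small constant. For independent standard normal $F_0=Z,F_1,\dots,F_m$ and $h\in\{0,1\}$, define

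$$G_k=\alpha(F_{k-1}+F_k)\quad(1\le k\le m),\qquad G_{m+1}=h\alpha F_m.$$

Let $C_h$ be the covariance of $(Z,G_1+e_1,\dots,G_{m+1}+e_{m+1})$, with independent standard normal $e_k$. It is tridiagonal and $\|C_h-I\|\le5\alpha$.

The top left entries $t_h$ of $C_h^{-1}$ differ. Indeed, eliminate the variables from the last one upward. The pivot at position $m$ is $1+2\alpha^2-h\alpha^4/(1+\alpha^2)$. Each further pivot is a strictly increasing function of the preceding one, and the final pivot is $1/t_h$.

Let $V$ be a $p_0\times(m+1)$ matrix of independent $N(0,1/p_0)$ entries, and let $\tilde V=\operatorname{diag}(1,V)$. For symmetric $W$ with zero diagonal, put

$$\Theta_h(V,W)=\operatorname{diag}(1,I+W)+\tilde V(C_h^{-1}-I)\tilde V^\top.$$

Its top left entry is $t_h$. If $\|V\|\le2$ and $\|W\|\le2\alpha$, its eigenvalues lie in $[1/L,L]$ for small $\alpha$. When it is not positive definite, assign any fixed law to the sample.

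*The dense models.* Fix $W$ with

$$\|W\|\le\alpha,\qquad\|W\|_F^2/p_0\le\eta\log^2n.\tag{4}$$

We claim that the sample laws for $h=0,1$, averaged over $V$, are at distance $o(1)$, uniformly in such $W$.

Multiply $Y$ by $(I+W)^{1/2}$. The concentration matrix becomes $I+\tilde U(C_h^{-1}-I)\tilde U^\top$, where $U=(I+W)^{-1/2}V$ and $\tilde U=\operatorname{diag}(1,U)$. Since $\operatorname{tr}W=0$,

$$U^\top U=I+O(\|W\|_F^2/p_0)+O_P(p_0^{-1/2})=I+o_P(n^{-1/2}).$$

The product of this concentration matrix and $\Sigma^*=I+\tilde U(C_h-I)\tilde U^\top$ is

$$I+\tilde U(C_h^{-1}-I)(\tilde U^\top\tilde U-I)(C_h-I)\tilde U^\top,$$

which is within $o_P(n^{-1/2})$ of $I$ in Frobenius norm. The Kullback–Leibler divergence between the two corresponding samples is thus $o_P(1)$, and we may use the covariance $\Sigma^*$. Under it, $Y=\sum_kU_kG_k+\xi$, where $\xi\sim N(0,I)$ and the columns $U_k$ of $U$ are independent.

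Write $\xi$ as a sum of $m+1$ independent, identically distributed normal vectors $\xi_k$, and reveal every layer $U_kG_k+\xi_k$. This can only increase the distance. From now on, $F_k$ and $G_k$ denote the $n$-vectors of sampled values. At a cost of $o(1)$, give each $F_k$ the law $\nu$, which is $N(0,I_n)$ conditioned on $\|F\|^2\le2n$.

In an eigenbasis of $W$ and after rescaling, a layer with $G_k=g$ consists of $p_0$ independent vectors $N(0,I_n+c_jgg^\top)$, with $c_j\le C/p_0$. Its likelihood ratio $\mathcal L_g$ against pure noise satisfies

$$E_0\mathcal L_g\mathcal L_{g'}=\prod_j\{1-c_j^2(g^\top g')^2\}^{-1/2}\le\exp\{C(g^\top g')^2/p_0\}.\tag{5}$$

Let $\pi_k$ be the posterior of $F_k$ given $F_0$ and the first $k$ layers, and define

$$\psi_k=\iint\exp\{(f^\top f')^2/(32n)\}\,d\pi_k(f)\,d\pi_k(f').$$

Then $\psi_0\le e^n$. Given the past, $(F_{k-1},F_k)$ has law $\pi_{k-1}\otimes\nu$. Let $\bar{\mathcal L}_k$ be the average of $\mathcal L_{G_k}$ under this law, which is the conditional density of layer $k$ against pure noise. Bayes' formula and (5) give

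$$E(\bar{\mathcal L}_k\psi_k\mid\text{past})=E_0(\bar{\mathcal L}_k^2\psi_k)\le E\exp\Big\{\frac{C(G_k^\top G_k')^2}{p_0}+\frac{(F_k^\top F_k')^2}{32n}\Big\},$$

where the last expectation is over two independent draws from $\pi_{k-1}\otimes\nu$.

Bound $(G_k^\top G_k')^2$ by four times the sum of the four squared inner products between $F_{k-1},F_k$ and $F'_{k-1},F'_k$. Three of them involve a fresh draw from $\nu$, and each of these has total coefficient at most $1/(24n)$. For $\|f'\|^2\le2n$ we have $\int\exp\{(f^\top f')^2/(8n)\}\,d\nu(f)\le2$. Hölder's inequality for these three terms and Jensen's inequality for the fourth yield

$$E(\bar{\mathcal L}_k\psi_k\mid\text{past})\le2\psi_{k-1}^{\kappa},\qquad\kappa=Cn/p_0.$$

Also $P(\bar{\mathcal L}_k<1/n)\le1/n$. By Markov's inequality, with probability at least $1-2m/n$,

$$\log\psi_k\le\kappa\log\psi_{k-1}+3\log n\qquad(1\le k\le m).$$

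Since $\kappa^mn\to0$, this gives $\log\psi_m=O(\log n)$. The two hypotheses agree on $F_0$ and the first $m$ layers. For the last layer, (5) bounds the conditional $\chi^2$ divergence by $\psi_m^\kappa-1$, which tends to zero on this event. The claim follows.

*Making the models sparse.* The fine block of $\Theta_h$ is $I+W+\Lambda$, where $\Lambda$ depends only on $V$ and $h$. With probability $1-o(1)$, $\|V\|\le2$ and $\|\Lambda\|_\infty\le\theta_0=C\log n/p_0$. Fix such a $V$. We choose $W$ to cancel most entries of $\Lambda$, using moment matching as in Lepski *and others* (1999).

Fix an integer $J\ge2$ with $p_0^2(\eta\sqrt n)^{J+1}\to0$. Let $z_0,\dots,z_J$ be equally spaced from $-\eta$ to $\eta$, with Lagrange polynomials $l_0,\dots,l_J$. For $|\theta|\le\theta_0$ we have $|l_i(0)-l_i(-\theta)|\le C\theta_0/\eta$. Hence, with $q=C'\theta_0/\eta=o(1)$ and $C'$ large,

$$\lambda_\theta=(1-q)\delta_{-\theta}+\sum_{i=0}^J\Big[\frac q{J+1}+(1-q)\{l_i(0)-l_i(-\theta)\}\Big]\delta_{z_i}$$

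is a probability measure on $[-\eta,\eta]$. By Lagrange interpolation, its first $J$ moments do not depend on $\theta$. Its mean is zero and its variance is at most $q\eta^2$.

Our priors draw $W_{ij}\sim\lambda_{\Lambda_{ij}}$ independently for $i<j$. Each fine edge is then absent with probability at least $1-q$, so the expected number of edges is at most

$$qp_0^2=O(n^{3/2+2\gamma/3}\log n)=o(s).$$

We now replace the laws $\lambda_{\Lambda_{ij}}$ by $\lambda_0$, one entry at a time. At every stage, also when the current entry is set to zero, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives

$$P(\|W\|>\alpha)\le2p_0\exp\Big(-\frac{\alpha^2/2}{p_0q\eta^2+\eta\alpha/3}\Big)=o(p_0^{-2}),$$

because $p_0q\eta^2=O(\eta\log n)$.

Fix the other entries outside this exceptional event. Let $\Theta(z)$ be the concentration matrix, and $f_z$ the sample density, when the current entry equals $z$. The Gaussian formula for $f_z$ is holomorphic on the complex disc $|z|\le n^{-1/2}$. Since the perturbation has rank two,

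$$\int|f_z|=\Big|\frac{\det\Theta(z)}{\det\Theta(\operatorname{Re}z)}\Big|^{n/2}\le(1+C|z|^2)^{n/2}\le C.$$

By Cauchy's formula, the $k$th Taylor coefficient of $f_z$ has $L^1$ norm at most $Cn^{k/2}$. The terms of order at most $J$ have the same average under both laws. One replacement therefore costs at most $C(\eta\sqrt n)^{J+1}+o(p_0^{-2})$, and all replacements together cost $o(1)$.

After the replacements, $W$ is independent of $V$, its law does not depend on $h$, and it satisfies (4) with probability $1-o(1)$. The claim for dense models now shows that our two priors give sample laws at distance $o(1)$. Conditioning the priors on the eigenvalue bounds and on (b) costs a further $o(1)$. Hence $R_n\ge|t_1-t_0|/(2L)$. □

## 7 Discussion

Under (a) and (b), the sample size determines how fine the finest scale can be. With $s$ proportional to $p$ and between 1 and $n/4$ coarser nodes, the parametric rate is available up to about $n$ subregions, and consistency up to about $n^{3/2}$. If the subregions are conditionally independent given the coarser scales, the second limit is $n^2$. The gap is caused by fine scale edges that are too weak to be detected, but that together shift the parameters of a coarse node.

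The lower bounds also concern the presence of an edge. In each construction, $\Theta_{11}$ equals a constant $t$ under the first prior. Add an independent coarse node with variance $1/t$, and replace the two coarse nodes by their sum and difference divided by $\sqrt2$. The entry linking them is $(\Theta_{11}-t)/2$. The same rates therefore limit the detection of an edge between two coarser nodes that share subregions.

We have not determined the logarithmic factors, the remaining boundary cases of Corollary 1, or the exact rate inside the consistent region when $s\gg p$. The results require independent Gaussian observations and a known eigenvalue bound for the fine block, so they do not cover serially dependent scans or nearly collinear fine scale noise. The sample splitting was chosen to keep the proofs short, and the finite sample performance of the estimator has not been studied.

## References

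Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics* **50**, 615–639.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Eisenach, C., Bunea, F., Ning, Y. and Dinicu, C. (2018). High-dimensional inference for cluster-based graphical models. arXiv:1806.05139.

Fan, J., Weng, H. and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *Innovations in Theoretical Computer Science*.

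Hébert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Hong, S., Li, W. and Pan, G. (2026). High-dimensional precision matrix quadratic forms: estimation framework for $p>n$. arXiv:2601.03815.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* **4**, 1476–1526.

Janková, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* **26**, 143–162.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* **132**, 1–63.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* **31**.

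Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *The Annals of Statistics* **37**, 4254–4278.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Pircalabelu, E., Claeskens, G. and Waldorp, L. J. (2016). Mixed scale joint graphical lasso. KU Leuven research report KBI_1616.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics* **43**, 991–1026.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics* **2**, 494–515.

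Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Wilms, I. and Bien, J. (2022). Tree-based node aggregation in sparse graphical models. *Journal of Machine Learning Research* **23**.
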